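# Functional Dependence of the Spatial Autoregressive Tobit Model at the Unit Root

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limit theory for the spatial autoregressive Tobit model $Y=\max(0,\lambda WY+\xi)$ rests on the contraction condition $|\lambda|\|W\|_\infty<1$. We show that censoring can take the place of contraction. Let the shocks be independent with uniformly negative means. Let the weights be nonnegative, reversible and of finite range, with row sums at most one and with entries of $W^t$ at most of order $t^{-\nu/2}$. Then, uniformly in $0\le\lambda\le1$, the functional dependence coefficient decays exponentially under an exponential moment, and at an explicit polynomial rate under more than $1+2/\nu$ moments. A central limit theorem holds for nondegenerate shocks dominated by a variable with $2+4/\nu$ moments. On the nearest-neighbor lattice $\mathbb Z^d$, where $\nu=d$, neither the polynomial exponent nor the moment order $2+4/d$ can be improved. Finally, on a planar square grid of $n$ units with i.i.d. $N(-\mu,\sigma^2)$ shocks, the model ceases to have a solution at $\lambda=1+(1+o_p(1))\pi\mu^2/(2\sigma^2\log n)$.

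**Key words:** spatial functional dependence, Tobit model, spatial unit root, central limit theorem, coherency, divisible sandpile

**JEL:** C10, C21, C24

## 1. Introduction

Inference in nonlinear spatial models requires some form of weak dependence. For the spatial autoregressive (SAR) Tobit model, Xu and Lee (2015) verify the near-epoch dependence (NED) of Jenish and Prucha (2012). Wu, Jiang and Xu (2025), hereafter WJX, extend the functional dependence (FD) of Wu (2005) to irregular lattices in $\mathbb R^d$ and verify it for the same model. Their central limit theorem (CLT) needs an $L^2$-FD coefficient of order $s^{-\kappa}$ for some $\kappa>d/2$.

However, both verifications assume $|\lambda|\|W\|_\infty<1$, and WJX point out that their general criteria rely on contraction. For the linear model with row-normalized weights the restriction is natural, since $I-W$ is singular. The Tobit model has another source of stability: a censored unit does not pass small perturbations on. This suggests a question. *Is the SAR Tobit model still functionally dependent at the unit root, and at what price?*

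In time series, the analogous model is Lindley's (1952) recursion, which regenerates at every zero. In space there is no such regeneration. The uncensored units may form an infinite cluster, and that cluster is determined by the very shocks whose influence we want to bound.

We answer the question for independent shocks with negative means and reversible finite-range weights that spread influence as in dimension $\nu$.

1. With exponential tails, the FD coefficient decays exponentially up to and including $\lambda=1$.
2. With finitely many moments, the decay is polynomial, and the CLT holds with $2+4/\nu$ moments. Both results are sharp on $\mathbb Z^d$. For Pareto tails, the exponent $d/2$ of WJX marks exactly where root-$n$ asymptotics fail in this model.
3. On a planar grid with Gaussian shocks, solutions persist beyond the unit root, in a window of order $1/\log n$ whose constant we determine.

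At $\lambda=1$ the outcome coincides with the odometer of the divisible sandpile of Levine and Peres (2009). Its existence and moments are studied by Levine, Murugan, Peres and Ugurcan (2016) and by Bou-Rabee, Peres and Sava-Huss (2026). To our knowledge, the three results above are new for that model too.

Section 2 states the assumptions. Section 3 gives the FD bounds and the CLT, and Section 4 examines their sharpness. Section 5 compares the results with earlier work, and Section 6 concludes. All proofs are in the appendices.

**Notation:** We write $x^+=\max(x,0)$, $x^-=(-x)^+$, and $\|\cdot\|_p$ for the $L^p$-norm. Inequalities and positive parts of vectors are coordinatewise. Scalars are identified with constant vectors, and $e_j$ is the $j$th unit vector. Positive constants $c,C$ may change from line to line and do not depend on $n$ or on the units.

## 2. The SAR Tobit Model and Its Functional Dependence Coefficient

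The units form a finite or countable set $D_n\subset\mathbb R^d$, with distance $d_{ij}=\|i-j\|_\infty$. The model is

$$Y=(PY+\xi)^+,\qquad P=\lambda W,\qquad \xi_i=X_i'\beta+\epsilon_i. \tag{2.1}$$

All of $\lambda$, $W=(w_{ij})$ and $\xi$ may depend on $n$. The constants in the assumptions do not.

**Assumption 1.** *(i) $d_{ij}\ge1$ for $i\ne j$. (ii) $0\le\lambda\le1$, $w_{ij}\ge0$ and $\sum_jw_{ij}\le1$. (iii) $w_{ij}=0$ if $d_{ij}>\bar d$. (iv) There are $\omega_i\in[1,\bar\omega]$ with $\omega_iw_{ij}=\omega_jw_{ji}$.*

A row-normalized symmetric 0–1 contiguity matrix of finite range qualifies, with $\omega_i$ the number of neighbors of $i$.

**Assumption 2.** *For some $\nu>0$ and all $t\ge1$, $\sup_{i,j}(P^t)_{ij}\le C_0t^{-\nu/2}$.*

This excludes small closed groups of units. It holds with $\nu=d$ for the nearest-neighbor weights $1/(2d)$ on $\mathbb Z^d$ and for their principal submatrices. It holds with $\nu=1$ on every infinite connected contiguity graph of bounded degree (Grigor'yan, 2018, Example 5.14). Finite row-normalized samples are treated in Corollary 3.1.

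**Assumption 3.** *The $\xi_i$ are independent, $\mathbb E\xi_i\le-\mu<0$, and $\sup_{n,i}\mathbb E|\xi_i|^q<\infty$ for some $q>1+2/\nu$.*

A negative mean does not require heavy censoring. If $\xi_i=1$ with probability $0.99$ and $\xi_i=-200$ otherwise, each unit is uncensored with probability at least $0.99$.

Put $a=(q-1)\nu/2>1$. We call $p$ *admissible* if $1\le p\le q$ and $p<a$.

**Definition 2.1** (WJX). *Let $Y_{i,I}$ be the outcome of unit $i$ after the shocks in $I$ are replaced by independent copies. The $L^p$-FD coefficient is*

$$\Delta_p(s)=\sup_n\sup_{i\in D_n}\big\|Y_i-Y_{i,\{j:\,d_{ij}\ge s\}}\big\|_p .$$

## 3. Properties of the Model up to the Unit Root

### 3.1. Functional Dependence

**Theorem 3.1.** *Under Assumptions 1–3, (2.1) almost surely has a least solution $Y$, and this is the only solution with uniformly integrable coordinates. For every admissible $p$, $\sup_{n,i}\|Y_i\|_p<\infty$ and*

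$$\Delta_p(s)\le C\,(s^2/\log s)^{1-a/p},\qquad s\ge2.$$

**Theorem 3.2.** *Under Assumptions 1–3, suppose that $\sup_{n,i}\mathbb Ee^{\theta_0\xi_i}<\infty$ for some $\theta_0>0$. Then for every $p\ge1$, $\sup_{n,i}\|Y_i\|_p<\infty$ and $\Delta_p(s)\le C_pe^{-cs/p}$.*

Theorem 3.2 covers Gaussian shocks. It gives at $\lambda=1$ the geometric decay that Proposition 4.3(3) of WJX gives under contraction.

### 3.2. The Central Limit Theorem

Let $T_n\subset D_n$ be finite with $|T_n|\to\infty$. Write $S_n=\sum_{i\in T_n}Y_i$ and $\sigma_n^2=\operatorname{Var}S_n$.

**Assumption 4.** *The $\xi_i$ are independent, $\mathbb E\xi_i\le-\mu<0$, and $\inf_{n,i}\operatorname{Var}(\xi_i^+)>0$. All $|\xi_i|$ are stochastically dominated by one variable $\zeta$ with $\mathbb E\zeta^{2+4/\nu}<\infty$.*

**Theorem 3.3.** *Under Assumptions 1, 2 and 4, $\sigma_n^2\asymp|T_n|$ and $(S_n-\mathbb ES_n)/\sigma_n\xrightarrow{d}N(0,1)$.*

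In a finite row-normalized sample with $\lambda=1$, there is no solution when $\sum_i\omega_i\xi_i>0$. The conclusion then takes the following form.

**Corollary 3.1.** *Let $T_n=D_n$ have $n$ elements. Suppose that Assumptions 1 and 4 hold and that $\sup_{i,j}(P^t)_{ij}\le C_0\max(t^{-\nu/2},n^{-1})$ for all $t\ge1$. Then (2.1) has exactly one solution with probability tending to one. Moreover, $(S_n-b_n)/s_n\xrightarrow{d}N(0,1)$ for some constants $b_n$ and $s_n\asymp\sqrt n$.*

## 4. Sharpness on Regular Lattices

### 4.1. The Moment Condition and the Decay Exponent

**Theorem 4.1.** *Let $D_n=\mathbb Z^d$ with nearest-neighbor weights $1/(2d)$, let $\lambda=1$, and let $T_n=\{-n,\dots,n\}^d$. Suppose the shocks are i.i.d., bounded below, positive with positive probability, and satisfy Assumption 3 with $\nu=d$.*

*(1) There are constants $b_n$ for which $|T_n|^{-1/2}(S_n-b_n)$ is tight if and only if $\mathbb E|\xi_0|^{2+4/d}<\infty$.*

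*(2) If $\mathbb P(\xi_0>x)\asymp x^{-\gamma}$ as $x\to\infty$, and $1\le p<\min\{\gamma,(\gamma-1)d/2\}$, then*

$$\Delta_p(s)=s^{\,2-d(\gamma-1)/p+o(1)}.$$

In the plane, the sample mean therefore needs exactly four moments. Informally, a shock of size $x$ lifts about $x$ units above zero, each by about $x^{2/d}$. It thus adds about $x^{1+2/d}$ to the sum.

### 4.2. Beyond the Unit Root

On $\mathbb Z^d$ with nondegenerate i.i.d. shocks of finite variance and $\lambda=1$, there is no solution if $\mathbb E\xi_0\ge0$ (Levine et al., 2016, Theorem 1.1 and Lemma 4.1).

There is also none for a fixed $\lambda>1$ when $\mathbb P(\xi_0>0)>0$. Indeed, some box has only positive shocks and is so large that the restriction of $\lambda W$ to it has Perron root above one. Multiplying $Y\ge\lambda WY+\xi$ by the Perron vector gives a contradiction.

A finite sample, however, leaves some room above one.

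**Theorem 4.2.** *Let $D_n=\{1,\dots,\sqrt n\}^2$, with $w_{ij}=1/4$ for nearest neighbors in $D_n$ and $w_{ij}=0$ otherwise. Let the shocks be i.i.d. $N(-\mu,\sigma^2)$ with $\mu,\sigma>0$, and let $\lambda=1+b/\log n$ with $b>0$. Put*

$$b^*=\frac{\pi\mu^2}{2\sigma^2}.$$

*The probability that (2.1) has a solution tends to one if $b<b^*$ and to zero if $b>b^*$.*

Theorem 4.2 concerns existence only. We do not prove FD in this window.

## 5. Comparison with Existing Results

1. WJX, and Jiang, Wang, Wu and Xu (2025) for general networks, bound the influence of shocks by the entries of $(I-|\lambda W|)^{-1}$. For row-normalized weights its row sums diverge as $\lambda\uparrow1$. Our bounds are uniform in $\lambda\le1$. In exchange, we need the Tobit form, negative means, and more restrictive weights.

2. In Theorem 4.1(2) with $p=2$, the decay exponent exceeds $d/2$ exactly when $\gamma>2+4/d$. By Theorem 4.1(1), the CLT of WJX therefore covers every Pareto index for which a root-$n$ CLT is true. The $L^2$-NED coefficient on the shocks equals $\Delta_2(s)/\sqrt2$. Hence the condition $\sum_ss^{d-1}\Delta_2(s)<\infty$ of Jenish and Prucha (2012) fails for $2+4/d<\gamma<3+4/d$.

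3. Bou-Rabee et al. (2026) represent the odometer by optimal stopping and bound its moments for i.i.d. masses, using the Fuk–Nagaev inequality on dyadic scales. They identify the threshold $1+2/d$ for a finite mean on $\mathbb Z^d$. The existence and moment statements in Theorem 3.1 should be regarded as a heterogeneous version of their result. Bou-Rabee and Panagiotis (2026) study explosion rates and percolation. Our contributions are the decay of dependence, the CLT with its exact moment condition, and Theorem 4.2.

## 6. Conclusion

Under Assumptions 1–3, the SAR Tobit model remains functionally dependent at the unit root. The cost of losing contraction is a stronger moment condition, which we have identified exactly on $\mathbb Z^d$. Three problems remain open: (1) likelihood inference near $\lambda=1$; (2) weights of unbounded range; (3) FD inside the window of Theorem 4.2.

# Appendices

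## A. Comparison and Concentration Lemmas

Let $G_t=\sum_{k<t}P^k$, so that $(I-P)G_t=I-P^t$. For a vector $z$, define

$$u^0(z)=0,\qquad u^{t+1}(z)=(Pu^t(z)+z)^+.$$

By induction, $u^t(z)$ is nondecreasing in $t$, nondecreasing and convex in $z$, and satisfies $|u^t(z)-u^t(z')|\le G_t|z-z'|$. Its limit $u(z)=u^\infty(z)$ obeys the least action principle (cf. Levine et al., 2016), again by induction:

$$g\ge0\ \text{ and }\ (I-P)g\ge z\quad\Longrightarrow\quad u(z)\le g. \tag{A.1}$$

When finite, $u(z)$ is therefore the least solution with shocks $z$. These facts also hold for $\lambda>1$.

For finite $u(z)$, let $A_z=\{i:u_i(z)>0\}$, and let $Q_z$ have entries $P_{ij}1(i,j\in A_z)$. We use the convention $Q_z^0=\operatorname{diag}(1_{A_z})$. Put $\psi_t(z)=Q_z^t1$. This is the probability that a walk with kernel $P$ stays among the uncensored units for $t$ steps. It is nonincreasing in $t$, and both $Q_z$ and $\psi_t(z)$ are nondecreasing in $z$.

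**Lemma A.1.** *Let $z'\le z$ and let $u(z)$ be finite. Then*

*(i) $u(z)-u^t(z)\le Q_z^tu(z)$;*

*(ii) $u^t(z)-u^t(z')\le\sum_{k\ge0}Q_z^k(z-z')$ for all $t\le\infty$;*

*(iii) $u(z)-u(z')\ge\sum_{k\ge0}Q_{z'}^k(z-z')$.*

*Proof.* In (i) and (ii), the left side $v_t$ is nonnegative and vanishes off $A_z$. It satisfies $v_{t+1}\le Q_zv_t$ in (i), and $v_{t+1}\le Q_zv_t+Q_z^0(z-z')$ in (ii). In (iii), the left side $v\ge0$ satisfies $v\ge Q_{z'}v+Q_{z'}^0(z-z')$. Iterate these inequalities. ∎

The next lemma is a bound of Fuk–Nagaev type.

**Lemma A.2.** *Let $f_j\ge0$ be finitely many independent variables with $\mathbb Ef_j^q\le M$, where $q>1$. Let $Z=\phi(f)$, where $\phi$ is nondecreasing and $c_j$-Lipschitz in coordinate $j$, with $\sum_jc_j\le1$ and $\max_jc_j\le\theta$. Put $r=\max(2,2q-2)$. For $1\le p\le q$ and $0<\gamma\le1$,*

$$\mathbb E[(Z-\mathbb EZ-\gamma)^+]^p\le C\gamma^{-r}\theta^{q-1}.$$

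*Proof.* We may assume $\theta\le1$. Let $f'=\min(f,\theta^{-1})$, $f''=f-f'$ and $Z'=\phi(f')$. Then

$$Z-\mathbb EZ\le Z'-\mathbb EZ'+\sum_jc_jf_j''.$$

The Doob martingale differences of $Z'$ are bounded in absolute value by $c_j(f_j'+\mathbb Ef_j')$. Rosenthal's martingale inequality (Hall and Heyde, 1980, Theorem 2.12) gives

$$\mathbb E|Z'-\mathbb EZ'|^r\le C\Big(\sum_jc_j^2\,\mathbb Ef_j'^2\Big)^{r/2}+C\sum_jc_j^r\,\mathbb Ef_j'^r. \tag{A.2}$$

Since $\mathbb Ef_j'^r\le M\theta^{q-r}$, the second term is at most $C\theta^{q-1}$. The first has the same form if $q\le2$, and is at most $C\theta^{r/2}=C\theta^{q-1}$ if $q>2$. Now use $[(x-\gamma)^+]^p\le\gamma^{-r}|x|^r$.

Finally, Rosenthal's inequality for nonnegative summands gives

$$\mathbb E\Big(\sum_jc_jf_j''\Big)^p\le C\sum_jc_j^p\,\mathbb Ef_j''^p+C\Big(\sum_jc_j\mathbb Ef_j''\Big)^p\le C\theta^{q-1},$$

because $\mathbb Ef_j''^p\le M\theta^{q-p}$ and $\mathbb Ef_j''\le M\theta^{q-1}$. ∎

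## B. Survival among the Uncensored Units

Assumptions 1–3 are in force. Let $\delta=\min(\mu,1)/5$. Choose $K\ge1$ so that $\tilde\xi=\max(\xi,-K)$ satisfies $\mathbb E\tilde\xi\le-4\delta$.

**Lemma B.1.** *Let $\chi_i\ge-K$ be independent, with $\mathbb E\chi_i\le-2\delta$ and uniformly bounded $q$th moments. Let $V=u(\chi)$ and let $p$ be admissible. Then $\|V_i\|_p\le C$, and for $0<\varepsilon\le1$ and $t\ge1$,*

$$\|((P^tV)_i-\varepsilon t)^+\|_p\le C_\varepsilon t^{1-a/p}.$$

*Proof.* Fix an integer $k$ and put

$$k_m=2^mk,\qquad \gamma_m=\frac{\delta}{4(m+1)^2},\qquad \alpha_0=K-\delta,\qquad \alpha_m=\frac{\delta}{2m^2}\ \ (m\ge1).$$

Note that $\sum_m\alpha_m\le K$. Define nonnegative vectors

$$f^0=\chi+K,\qquad f^{m+1}=(P^{k_m}f^m-\alpha_m)^+.$$

The variable $(P^{k_m}f^m)_i$ is a nondecreasing function of $f^0$, with Lipschitz coefficients $(P^{k_0+\dots+k_m})_{ij}\le C_0k_m^{-\nu/2}$. If $\mathbb Ef^m\le\alpha_m-\gamma_m$, Lemma A.2 therefore gives

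$$\mathbb E(f_i^{m+1})^p\le C(m+1)^{2r}k_m^{-a}. \tag{B.1}$$

The hypothesis holds for $m=0$. If $k$ is at least some constant $k_*$, then (B.1) with $p=1$ gives $\mathbb Ef^{m+1}\le\gamma_{m+1}\le\alpha_{m+1}-\gamma_{m+1}$. So (B.1) holds for all $m$.

Consequently $R=\sum_{m\ge1}G_{k_m}f^m$ satisfies $\|R_i\|_p\le Ck^{1-a/p}$, and $f_i^m\to0$ almost surely. Moreover,

$$(I-P)(G_kf^0+R)=\sum_{m\ge0}(f^m-P^{k_m}f^m)\ge\sum_{m\ge0}(f^m-f^{m+1}-\alpha_m)\ge\chi.$$

By (A.1), $V\le G_kf^0+R$. Taking $k=k_*$ proves the first claim, and with it the second for bounded $t$.

For large $t$, take $k=\lfloor\varepsilon t/K\rfloor$ and $Z=(P^tG_kf^0)_i/k$. Then $\mathbb EZ\le K-2\delta$ and

$$((P^tV)_i-\varepsilon t)^+\le k(Z-K)^++(P^tR)_i.$$

Apply Lemma A.2 to $Z$ with $\theta=C_0t^{-\nu/2}$. ∎

From now on $V=u(\tilde\xi+2\delta)$, $Y=u(\xi)\le V$, and $\ell(x)=(1+x)^{2/\nu}$.

**Lemma B.2.** *For all $x\ge0$, units $i,j$, $t\ge1$ and admissible $p$,*

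$$\mathbb E\,\psi_t(\tilde\xi+xe_j)_i\le C(\ell(x)/t)^a,\qquad \|Y_i-u_i^t(\xi)\|_p\le Ct^{1-a/p}.$$

*Proof.* Let $z=\tilde\xi+xe_j$ and $\psi_t=\psi_t(z)$. Choose a positive integer $l\le C\ell(x)$ such that $xP^ke_j\le\delta$ for all $k\ge l$. Then $(I-P)(V+xG_le_j)\ge z+\delta$. By Lemma A.1(iii) and (A.1),

$$\delta t\,\psi_t\le u(z+\delta)\le V+xG_le_j.$$

Thus $\psi_{2t}\le P^t\psi_t\le P^tV/(\delta t)+l/t$ for $t\ge l$.

Set $\varepsilon=2^{-a-1}$ and $t_0=\lceil2l/\varepsilon\rceil$. For $t\ge t_0$, Lemma B.1 with $p=1$ gives $\mathbb E(\psi_{2t}-\varepsilon)^+\le Ct^{-a}$. Also,

$$\psi_{4t}=Q_z^{2t}\psi_{2t}\le\varepsilon\psi_{2t}+P^{2t}(\psi_{2t}-\varepsilon)^+.$$

Hence $B(t)=t^a\sup_i\mathbb E\psi_{2t,i}$ satisfies $B(2t)\le B(t)/2+C$ for $t\ge t_0$. It follows that $B(2^mt_0)\le t_0^a+2C$ for all $m$. The first claim follows, because $\psi_t\le1$ is nonincreasing in $t$.

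For the second claim, Lemma A.1(i) gives

$$0\le Y-u^{2t}(\xi)\le Q_\xi^tP^tV\le t\,\psi_t(\tilde\xi)+P^t(P^tV-t)^+.$$

Use $\psi_t^p\le\psi_t$, the first claim with $x=0$, and Lemma B.1. Odd times follow by monotonicity. ∎

## C. Proofs for Section 3

**Proof of Theorem 3.1.** Existence and the moment bound follow from Lemma B.1. Some $p>1$ is admissible, so $Y$ is uniformly integrable.

Let $\hat Y$ be any uniformly integrable solution, and define $\hat Q,\hat\psi_t$ from its uncensored set. The vector $v=\hat Q^0V-\hat Y$ satisfies $v\ge\hat Qv+\delta\hat\psi_0$. Iterating this, and arguing as in Lemma A.1(i), we obtain for every $x>0$

$$\delta t\,\hat\psi_t\le V+P^t\hat Y,\qquad 0\le\hat Y-u^t(\xi)\le\hat Q^t\hat Y\le x\hat\psi_t+P^t(\hat Y-x)^+. \tag{C.1}$$

Take expectations, let $t\to\infty$, and then let $x\to\infty$. This gives $\hat Y=Y$ almost surely.

The Carne–Varopoulos bound (Lyons and Peres, 2016, Section 13.2) gives

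$$(P^k)_{ij}\le2\bar\omega^{1/2}\exp\{-d_{ij}^2/(2\bar d^2k)\}.$$

It applies because adding each row deficit to the diagonal yields a reversible stochastic matrix that dominates $P$. For $k<t$, a row of $P^k$ has at most $Ct^d$ nonzero entries. By Lemma B.2 and the Lipschitz bound for $u^t$,

$$\Delta_p(s)\le Ct^{1-a/p}+Ct^{d+1}\exp\{-s^2/(2\bar d^2t)\}.$$

Take $t=\lceil cs^2/\log s\rceil$ with $c$ small. ∎

**Proof of Theorem 3.2.** Lemma B.1 now applies with every $q$, which gives the moment bounds.

*Step 1. The slack is Lipschitz.* For $z\ge-K$, put

$$h^t(z)=(Pu^t(z)+z)^-=u^{t+1}(z)-Pu^t(z)-z.$$

Its entries lie in $[0,K]$ and are nonincreasing in $z$. If $u(z)$ is finite, $h^t(z)$ converges to $h(z)=(I-P)u(z)-z$, which vanishes on $A_z$.

For $x\ge0$, the vector $v_t=u^t(z+xe_j)-u^t(z)\ge0$ has finite support. Reversibility gives $\omega'P\le\omega'$, so

$$\omega'\{h^t(z)-h^t(z+xe_j)\}\le\omega_jx+\omega'(v_t-v_{t+1}).$$

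Average over $t<N$ and use $v_0=0$. For every finite set $S$, the function $\Phi_N(z)=-N^{-1}\sum_{t<N}\sum_{i\in S}h_i^t(z)$ is then nondecreasing and $\bar\omega$-Lipschitz in each coordinate. It depends on finitely many coordinates.

*Step 2. The probability that a given set is uncensored.* Let $f=\tilde\xi_j+K$. Define $\hat f\ge0$ by

$$\mathbb P(\hat f>x)=\min\{1,\mathbb E[e^{\theta f};f>x]\},\qquad x\ge0.$$

Then $\mathbb E\hat f^r\le\mathbb E[f^re^{\theta f}]$ for all $r\ge1$. Fix $\theta>0$ so small that, uniformly in $j$ and $n$, $\mathbb E\hat f\le\mathbb Ef+\delta$ and each moment of $\hat f$ is bounded.

Let $x_0=\inf\{x\ge0:\mathbb E[e^{\theta f};f>x]\le1\}$, so that $\hat f\ge x_0$. If $\phi$ is nondecreasing and $\theta$-Lipschitz with $\phi(x_0)=0$, then

$$\log\mathbb Ee^{\phi(f)}\le\mathbb Ee^{\phi(f)}-1\le\int_{x_0}^\infty\phi'(x)e^{\theta x}\mathbb P(f>x)\,dx\le\mathbb E\phi(\hat f).$$

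The inequality between the outer terms is unaffected by adding a constant to $\phi$. We apply it to $c_1\Phi_N$, with $c_1=\theta/\bar\omega$, one coordinate at a time, as in the tensorization of Maurey (1991).

Let $\chi$ have independent coordinates distributed as the respective $\hat f-K$, and let $\bar h=\mathbb Eh(\chi)$. Letting $N\to\infty$, and using $A_\xi\subset A_{\tilde\xi}$, we obtain

$$\mathbb P(S\subset A_\xi)\le\mathbb E\exp\Big(-c_1\sum_{i\in S}h_i(\tilde\xi)\Big)\le\exp\Big(-c_1\sum_{i\in S}\bar h_i\Big). \tag{C.2}$$

Here $0\le\bar h\le K$ and $\bar h\ge(I-P)\mathbb Eu(\chi)+2\delta$. By Lemma B.1, $0\le\mathbb Eu(\chi)\le C_1$.

*Step 3. Long uncensored paths.* Let $(Z_k)$ be a walk with kernel $P$, killed with the remaining probability and independent of $\xi$. Fix an integer $N\ge2C_1/\delta$. Since $G_N\bar h\ge2\delta NP^N1-C_1$, each starting point $y$ satisfies

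$$(P^N1)_y\le1/2\qquad\text{or}\qquad(G_N\bar h)_y\ge\delta N/2.$$

In the second case $U=\max_{k<N}\bar h_{Z_k}\in[0,K]$, taken over times before killing, has mean at least $\delta/2$. In both cases, for a constant $\rho<1$,

$$\mathbb E_y[e^{-c_1U};\ \text{alive at time }N]\le\rho.$$

Start the walk at $i$, and let $\tau_r$ be the first time it is at distance at least $r$ from $i$. Put $r_0=(2N+2)\bar d$. On $\{\tau_s<\infty\}$, the $N$-step segments that begin at the times $\tau_{mr_0}$, $0\le m<\lfloor s/r_0\rfloor$, visit disjoint sets and end before $\tau_s$. Let

$$\mathcal P=\mathbb P_i(\tau_s<\infty,\ Z_0,\dots,Z_{\tau_s}\in A_\xi\mid\xi).$$

Apply (C.2) to the set visited by the walk, and then use the strong Markov property. This gives $\mathbb E\mathcal P\le\rho^{\lfloor s/r_0\rfloor}$.

*Step 4. Coupling.* Let $I=\{j:d_{ij}\ge s\}$ and $v_j=(Y_j-Y_{j,I})^+$. Then $v\le Y$ everywhere, and $v\le Q_\xi v$ outside $I$. Iterate up to time $\min(\tau_s,t)$ and let $t\to\infty$. Since $\psi_t(\xi)\to0$ by Lemma B.2,

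$$v_i\le\mathcal P\max_{j:\,d_{ij}\le s+\bar d}Y_j.$$

Hence $\|v_i\|_p\le C_p(1+s)^{d/(2p)}\rho^{\lfloor s/r_0\rfloor/(2p)}$. The negative part of $Y_i-Y_{i,I}$ has the same law as $v_i$. ∎

**Proof of Theorem 3.3.** Take $q=2+4/\nu$. Then $a=2+\nu/2$, so $p=2$ is admissible.

*Step 1. The total influence of one shock.* Let $\nabla_j$ denote the change caused by replacing $\xi_j$ with an independent copy $\xi_j^*$. Put $x_j=K+|\xi_j|+|\xi_j^*|$. Let $\hat\xi$ be $\tilde\xi$ with its $j$th coordinate replaced by a further independent copy. Then $\hat\xi$ is independent of $x_j$, and both the original and the resampled shock vectors lie below $z=\hat\xi+x_je_j$. By Lemma A.1(ii) and reversibility, for all $t\le\infty$,

$$|\nabla_ju_i^t(\xi)|\le\bar\omega x_j\sum_k(Q_z^k)_{ji}.$$

Let $g_{jk}=\sum_{i\in T_n}(Q_z^k)_{ji}$ and $c_{jk}=\sum_{i\in T_n}(P^k)_{ji}$. Then $\sum_jc_{jk}\le\bar\omega|T_n|$ and $g_{jk}^2\le c_{jk}\psi_k(z)_j$.

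Put $\rho_k(x)=\min\{1,(\ell(x)/k)^{a/2}\}$, with $\rho_0=1$. Lemma B.2 gives $\mathbb E(g_{jk}^2\mid x_j)\le Cc_{jk}\rho_k(x_j)^2$. Since $a>2$, we have $\sum_k\rho_k(x)\le C\ell(x)$. The Cauchy–Schwarz inequality with weights $\rho_k(x_j)$ yields

$$\mathbb E\Big[\Big(\sum_{k\ge m}g_{jk}\Big)^2\,\Big|\,x_j\Big]\le C\ell(x_j)\sum_{k\ge m}c_{jk}\rho_k(x_j).$$

Each $x_j$ is stochastically dominated by $\bar x=K+\zeta+\zeta^*$, where $\zeta^*$ is an independent copy of $\zeta$. Therefore

$$\sum_j\mathbb E\Big(\sum_{i\in T_n:\,d_{ij}\ge m\bar d}|\nabla_ju_i^t(\xi)|\Big)^2\le C|T_n|\varepsilon_m,\qquad \varepsilon_m=\mathbb E\Big[\bar x^2\ell(\bar x)\sum_{k\ge m}\rho_k(\bar x)\Big]. \tag{C.3}$$

We have $\varepsilon_0\le C\,\mathbb E(1+\bar x)^{2+4/\nu}<\infty$, and $\varepsilon_m\to0$ by dominated convergence.

*Step 2. Variances.* The Efron–Stein inequality states that $\operatorname{Var}F\le\frac12\sum_j\mathbb E(\nabla_jF)^2$. With (C.3) for $m=0$, it gives $\sigma_n^2\le C|T_n|$.

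Let $S_n^t=\sum_{i\in T_n}u_i^t(\xi)$. Use (C.3) for $d_{ij}\ge m\bar d$ and Lemma B.2 for $d_{ij}<m\bar d$. This gives

$$\operatorname{Var}(S_n-S_n^t)\le C|T_n|(\varepsilon_m+m^{2d}t^{2-a}). \tag{C.4}$$

For $j\in T_n$, the variable $S_n-\xi_j^+$ is nondecreasing in $\xi_j$. Nondecreasing functions of $\xi_j$ have nonnegative covariance, so

$$\sigma_n^2\ge\sum_{j\in T_n}\operatorname{Var}\mathbb E(S_n\mid\xi_j)\ge\sum_{j\in T_n}\operatorname{Var}(\xi_j^+)\ge c|T_n|.$$

*Step 3. Normality.* By (C.4), the $L^2$-distance between the standardized versions of $S_n$ and $S_n^t$ tends to zero as $t\to\infty$, uniformly in $n$. For fixed large $t$, the field $u^t(\xi)$ is $2t\bar d$-dependent, has bounded moments of order $q>2$, and satisfies $\operatorname{Var}S_n^t\ge c|T_n|$. Such a field obeys the CLT (Jenish and Prucha, 2009, Theorem 1). Let $n\to\infty$ and then $t\to\infty$. ∎

**Proof of Corollary 3.1.** Let $q=2+4/\nu$, $\xi_i^\circ=\xi_i1(|\xi_i|\le n^{1/q})$ and $P^\circ=(1-n^{-3})P$. Then $\mathbb P(\xi^\circ\ne\xi)\to0$. For large $n$, $\xi^\circ$ satisfies Assumption 4 with $\mu/2$ in place of $\mu$.

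The matrix $P^\circ$ satisfies the bound of Assumption 2 for $t\le n^{2/\nu}$ and for $t\ge n^6$. For intermediate $t$, the entries of its $t$th power are at most $C_0/n$. In Appendix B and the proof of Theorem 3.3, Assumption 2 was used in only two ways.

- It gave $xP^ke_j\le\delta$ for $k\ge l$. This remains true for large $n$, since only $x\le K+2n^{1/q}$ occurs.
- It gave the bound $C\gamma^{-r}t^{-a}$ in Lemma A.2 when $\theta=\sup_{i,j}(P^t)_{ij}$. For intermediate $t$, we have $c_j\le C_0/n$ and $f_j\le Cn^{1/q}$. Inequality (A.2), without truncation and with $r=\max(12a,2q)$, then gives $\mathbb E|Z-\mathbb EZ|^r\le Cn^{-r/2}\le Ct^{-a}$. The value of $r$ is immaterial in Lemma B.1.

So those results hold for $(P^\circ,\xi^\circ)$. Write $u^\circ$ for the corresponding solution map and $Y^\circ=u^\circ(\xi^\circ)$. By the second moment bound, with probability tending to one we have $\xi=\xi^\circ$ and $u^\circ(\xi+\delta)\le n$.

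On that event, $g=u^\circ(\xi+2n^{-2})$ satisfies $(I-P)g\ge\xi+n^{-2}$. By (A.1) and convexity,

$$Y^\circ\le Y\le g\le Y^\circ+2/(\delta n).$$

The sums of $Y$ and $Y^\circ$ thus differ by $O(1)$, and the CLT transfers. Uniqueness follows from (C.1) with $(g,n^{-2})$ in place of $(V,\delta)$, since every solution on a finite set is bounded. ∎

## D. Proofs for Section 4

**Proof of Theorem 4.1.** Let $\xi\ge-K$. The local limit theorem gives $(G_t)_{ij}\ge ct^{1-d/2}$ for $d_{ij}\le\sqrt t$ and large $t$. Since $u(z)\ge G_tz$, there is $C_2$ such that, for large $t$,

$$z\ge-K\ \text{ and }\ z_j\ge C_2t^{d/2}\quad\Longrightarrow\quad u_i(z)\ge t\ \text{ whenever }d_{ij}\le\sqrt t. \tag{D.1}$$

(1) Sufficiency is Theorem 3.3. Suppose that $\mathbb E|\xi_0|^{2+4/d}=\infty$.

By (D.1), if $z_j=x$ exceeds a constant $x_1$, then $A_z$ contains the ball of radius $cx^{1/d}$ about $j$. The simple random walk from $j$ takes expected time at least $c_2x^{2/d}$ to leave this ball. Fix $x_2>x_1$, and let $T_n'$ be the set of units whose ball of radius $cx_2^{1/d}$ lies in $T_n$.

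By Lemma A.1(iii) and the symmetry of $W$, for $j\in T_n'$ the sum $S_n$ increases in $z_j\in[x_1,x_2]$ at rate at least $c_2z_j^{2/d}$. Define

$$\phi(x)=c_2\int_{x_1}^{x_2}1(y<x)\,y^{2/d}\,dy,\qquad U_n=\sum_{j\in T_n'}\phi(\xi_j).$$

Then both $U_n$ and $S_n-U_n$ are nondecreasing in $\xi$.

Let $m_n$ be a median of $S_n-U_n$, and let $v_n^2=\operatorname{Var}U_n$. Increasing events of independent variables are positively correlated, and so are decreasing events (Harris's inequality). Together with the CLT for $U_n$, this shows that each of the events

$$\{S_n\ge m_n+\mathbb EU_n+v_n\},\qquad\{S_n\le m_n+\mathbb EU_n-v_n\}$$

has probability at least $0.07$ for large $n$. Now $v_n^2/|T_n|\to\operatorname{Var}\phi(\xi_0)$. As $x_2\to\infty$, $\mathbb E\phi(\xi_0)$ stays bounded while $\mathbb E\phi(\xi_0)^2\to\infty$. This rules out tightness.

(2) The upper bound is Theorem 3.1 with $q\uparrow\gamma$. For the lower bound, let $t=\lceil4s^2\rceil$. With probability at least $cs^{d-d\gamma}$, some resampled shock at distance between $s$ and $2s$ from the origin exceeds $C_2t^{d/2}$. By (D.1), the coupled outcome at the origin is then at least $t$. This event is independent of $\{Y_0\le t/2\}$, whose probability tends to one. Hence $\Delta_p(s)\ge cs^{2-d(\gamma-1)/p}$. ∎

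**Proof of Theorem 4.2.** Put $\eta=\lambda-1$ and $h=2\sqrt\eta$. Write $\xi=-\mu+\sigma Z$, with $Z$ i.i.d. standard normal on all of $\mathbb Z^2$. Let $\bar W$ be the nearest-neighbor matrix on $\mathbb Z^2$, and let $L=I-\bar W$. For smooth $F$, Taylor's formula gives

$$\tfrac14\sum_{e\in\mathbb Z^2,\,|e|=1}F(x+he)=F(x)+\eta\nabla^2F(x)+O\Big(\eta^2\sup_{|y-x|\le h}|D^4F(y)|\Big), \tag{D.2}$$

where $\nabla^2$ is the Laplacian.

Call a probability vector $\phi$ supported in $D_n$ a *trap* if $\lambda\bar W\phi\ge\phi$. By (A.1), a solution exists exactly when $(I-\lambda W)g\ge\xi$ for some $g\ge0$. By Farkas' lemma, this fails exactly when some trap has $\phi'Z>\mu/\sigma$.

*Step 1. The case $b>b^*$.* Let $J(x)=J_0(|x|)$, with $J_0$ the Bessel function, so that $\nabla^2J=-J$. For small $\varepsilon>0$, let $r_\varepsilon$ be the first zero of $J_0+\varepsilon$, and put $F=(J+\varepsilon)1(|x|<r_\varepsilon)$.

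We have $F\ge J+\varepsilon$ in a neighborhood of the closed disc. Writing $F_i=F(hi)$, (D.2) therefore gives

$$\lambda(\bar WF)_i\ge F_i+\eta\varepsilon-O(\eta^2)\qquad\text{whenever }|hi|<r_\varepsilon.$$

So for large $n$, the normalized translates of $(F_i)$ supported in $D_n$ are traps. They satisfy $\sum_i\phi_i^2\sim h^2\int F^2/(\int F)^2$.

At $\varepsilon=0$ we have $\int F^2=\pi r_0^2J_1(r_0)^2$ and $\int F=2\pi r_0J_1(r_0)$, so the ratio is $1/(4\pi)$. Thus, for small $\varepsilon$, there is $\vartheta\in(b^*/b,1)$ with $\mathbb P(\phi'Z>\mu/\sigma)\ge n^{-\vartheta}$ for large $n$. There are at least $cn/\log n$ disjoint translates. With probability tending to one, one of them has $\phi'Z>\mu/\sigma$.

*Step 2. The case $b<b^*$: the noise.* Fix a small $\varepsilon>0$ and a large integer $M$, and let $l=\lceil\varepsilon/h\rceil$. Partition $\mathbb Z^2$ into square cells of side $l$, grouped into square blocks $B$ of side $Ml$. The partition has $O(\log n)$ translates. Let $\Pi$ average over cells, and let $\|\cdot\|_B$ be the Euclidean norm on $B$.

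A trap satisfies $L\phi\le\eta\phi$ and $\sum_i(L\phi)_i=0$. Hence $\chi=\phi+L\phi/\eta$ has $\sum_i|\chi_i|\le3$ and is supported within distance one of $D_n$. With $\Gamma=\eta(\eta I+L)^{-1}$,

$$\phi'(I-\Pi)Z=\sum_i\chi_i\,(\Gamma(I-\Pi)Z)_i.$$

The Poincaré inequality on cells gives $I-\Pi\le Cl^2L$ as quadratic forms. Since the square root is operator monotone, $I-\Pi\le ClL^{1/2}$. By the Fourier transform,

$$\operatorname{Var}(\Gamma(I-\Pi)Z)_i\le Cl\int_{\mathbb R^2}\frac{\eta^2|y|}{(\eta+|y|^2)^2}\,dy\le C\varepsilon\eta.$$

Also, $\|\Pi Z\|_B^2$ is chi-squared with $M^2$ degrees of freedom, and $O(n)$ blocks meet $D_n$ over all translates. Union bounds show that, with probability tending to one, every trap and every translate satisfy

$$\phi'Z\le C\sqrt\varepsilon+\sqrt{(2+\varepsilon)\log n}\;\sum_B\|\Pi\phi\|_B. \tag{D.3}$$

*Step 3. The case $b<b^*$: a local isoperimetric bound.* Let $\rho$ be the probability density proportional to $\exp\{-(1+|x|^2/\varepsilon^6)^{1/2}\}$. For a trap $\phi$, put $F(x)=\sum_i\phi_i\rho(x-hi)$. All derivatives of $F$ up to order four are bounded by $C_\varepsilon F$. In particular, $F(y)\le C_\varepsilon F(x)$ for $|x-y|\le1$. From $L\phi\le\eta\phi$ and (D.2), for large $n$,

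$$-\nabla^2F\le(1+\varepsilon)F.$$

Identify site $i$ with the square of side $h$ centered at $hi$. Let $m_B=\int_BF$ and $H_B=\max_{\partial B}F$, and choose the translate of the partition uniformly at random.

The points $hi$ and $hi+y$ lie in different cells with probability at most $C(|y|+h)/\varepsilon$, and $\int|y|\rho(y)\,dy\le C\varepsilon^3$. Also, $H_B$ is at most $C_\varepsilon$ times the integral of $F$ over the points of $B$ within distance one of $\partial B$. So $\sum_BH_B$ has mean at most $C_\varepsilon/M$. If $M$ is large enough in terms of $\varepsilon$, then for large $n$ some translate satisfies

$$\sum_{\text{cells }E}\Big|\sum_{i\in E}\phi_i-\int_EF\Big|+\sum_BH_B\le C\varepsilon^2. \tag{D.4}$$

We now localize the argument of Payne and Rayner (1972). For $t>H_B$, let $\Omega_t=\{x\in B:F(x)>t\}$ and $m(t)=\int_{\Omega_t}F$. The isoperimetric inequality, the Cauchy–Schwarz inequality, the divergence theorem and the coarea formula give, for almost every such $t$,

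$$4\pi|\Omega_t|\le\int_{\partial\Omega_t}|\nabla F|\int_{\partial\Omega_t}|\nabla F|^{-1}\le-(1+\varepsilon)\,m(t)m'(t)/t.$$

Multiply by $t$ and integrate over $t>H_B$. Since $\min(F^2,H_B^2)\le H_BF$, we get

$$\int_BF^2\le\frac{1+\varepsilon}{4\pi}\,m_B^2+H_Bm_B.$$

Using $\sum_Bm_B=1$, (D.4) and the Cauchy–Schwarz inequality,

$$\sum_B\|\Pi\phi\|_B\le h\sum_B\Big(\int_BF^2\Big)^{1/2}+\frac{C\varepsilon^2}{l}\le h\Big(\frac1{\sqrt{4\pi}}+C\varepsilon\Big).$$

Insert this in (D.3). With probability tending to one, every trap satisfies $\phi'Z\le\sqrt{2b/\pi}+C\sqrt\varepsilon$, where $C$ does not depend on $\varepsilon$. For $b<b^*$ and small $\varepsilon$, this is less than $\mu/\sigma$. ∎
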